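# CONJUGACY DEPTH AND THE SLOWEST RUNS OF THE CONJUGATE GRADIENT METHOD ON A GIVEN MATRIX

Claude

*Autonomous unpublished manuscript*

We consider the conjugate gradient method with exact line searches on a strictly convex quadratic, started along an arbitrary downhill direction. A run that does not terminate has a depth $L$: any $L+1$ consecutive directions are mutually conjugate, but no $L+2$ are. For every Hessian we determine which depths occur. We then bound the convergence factor in terms of $L$, the largest eigenvalue and the two smallest eigenvalues. For fixed $L$, the bound is asymptotically attained on each matrix as the smallest eigenvalue and all the spectral gaps become small relative to the largest eigenvalue. We also show that, as the condition number $\kappa$ grows, the convergence factor is $1-\Omega(\kappa^{-1/2})$ uniformly over all starts if and only if the ratio of the two smallest eigenvalues is $\Omega(\sqrt\kappa\log\kappa)$.

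KEY WORDS: Conjugate gradient, conjugacy depth, linear convergence, moment problem.

## 1 INTRODUCTION

Let $A$ be a symmetric matrix of order $n\ge3$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $\kappa=\lambda_1/\lambda_n$. For the problem

$$\min_{x\in R^n}\ \tfrac12x^TAx, \tag{1}$$

the conjugate gradient method computes $g_k=Ax_k$ and

$$x_{k+1}=x_k+\alpha_kd_k,\quad d_{k+1}=-g_{k+1}+\beta_kd_k,\quad \alpha_k=\frac{-g_k^Td_k}{d_k^TAd_k},\quad \beta_k=\frac{g_{k+1}^TAd_k}{d_k^TAd_k}. \tag{2}$$

The choice $d_1=-g_1$ gives finite termination. We require only $g_1^Td_1<0$, which is what one can expect when a nonlinear minimization enters a region where the objective is quadratic. We call a run *infinite* if no $g_k$ vanishes. Its *convergence factor* is $\rho=\limsup\|g_k\|^{1/k}$, where the norm is Euclidean.

Crowder and Wolfe [2] gave an example of an infinite run, and Powell [7] proved that all such runs converge only linearly. Yuan [12] worked with the largest integer $L$ for which $d_1,\dots,d_{L+1}$ are mutually conjugate. He showed that this number does not change along the run, and used it in a lower bound for $\rho$. We call $L$ the *depth* of the run.

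The classical upper bound for $\rho$ is the steepest descent factor $(\kappa-1)/(\kappa+1)$, which cannot be improved if the preconditioner may change at every step [3]. For the related eigenvalue iteration, Ovtchinnikov [6] obtained an estimate that corresponds to $\rho\le1-4/\kappa+O(\kappa^{-2})$; see [9] for later work. Both bounds ignore the depth and involve the spectrum only through $\kappa$.

We ask which depths a given matrix admits, and how slow a run of a given depth can be on that matrix. Theorem 3.1 answers the first question for every $A$. The answer depends on the order in which simple and multiple eigenvalues appear on the real line.

For the second question, let $\rho_L(A)$ be the supremum of $\rho$ over the infinite runs of depth at least $L$, or zero if there are none. Thus $\rho_1(A)$ is the worst factor over all starts. Put

$$c_L=\cos\frac{\pi}{2L+2},\qquad \mu_L=\begin{cases}L+1,&L\text{ odd},\\ (L+1)c_L^2,&L\text{ even},\end{cases} \tag{3}$$

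$$N(a,b)=\frac{\int_0^{\pi/2}(a\sin^2\theta+b\cos^2\theta)^{1/2}\,d\theta}{\int_0^{\pi/2}(a\sin^2\theta+b\cos^2\theta)^{-1/2}\,d\theta}. \tag{4}$$

The function $N$ is the modified arithmetic-geometric mean of [1]. We prove that, for fixed $L$,

$$1-\rho_L(A)\sim2\min\left\{\frac{c_L}{\sqrt\kappa},\ \mu_L\frac{N(\lambda_n,\lambda_{n-1})}{\lambda_1}\right\} \tag{5}$$

as

$$\eta=\max_{1\le i\le n}(\lambda_i-\lambda_{i+1})/\lambda_1\to0,\qquad\text{where }\lambda_{n+1}=0. \tag{6}$$

The upper bound for $\rho_L(A)$ in (5) has an explicit form that is valid for every $A$ and $L$. We also prove, without assuming (6), that $1-\rho_1(A)=\Omega(\kappa^{-1/2})$ as $\kappa\to\infty$ exactly when $\lambda_{n-1}/\lambda_n=\Omega(\sqrt\kappa\log\kappa)$. So the second smallest eigenvalue decides whether a wrong first direction can destroy acceleration.

In the next section we reduce both questions to a moment problem for step functions with values $0,\pm1$. The tools are adapted from other subjects. The conserved quantity is of the kind known for discrete Neumann systems [5], [8], the step function plays the role of Krein's spectral shift function, and the link between growth rates and Green functions is familiar for finite-gap Jacobi matrices [10]. Section 3 determines the depths. Section 4 treats the rates, using classical comparison arguments for the Markov moment problem [4].

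## 2 SPECTRAL ANALYSIS

Write $\gamma_k=\|g_k\|^2$. We use two facts from [12, Lemmas 2.1, 3.2, 3.3]. First, for $k\ge2$,

$$g_k^T(d_k+g_k)=0,\qquad d_k^TA(d_k+g_k)=0. \tag{7}$$

Second, in an infinite run of depth $L$, any $L+1$ consecutive directions are mutually conjugate, and $g_i^Td_j=0$ for $0<i-j\le L+1$. Note that $L\ge1$.

Whenever (7) holds, we have $\alpha_kd_k^TAd_k=\gamma_k$, $g_{k+1}^Tg_k=0$ and $d_k^TAd_k\le g_k^TAg_k$. Hence

$$\beta_k=\gamma_{k+1}/\gamma_k,\qquad\|d_k\|^2\le\kappa\gamma_k. \tag{8}$$

In an infinite run $\beta_1\ne0$, since $d_2=-g_2$ would give termination. From $g_2=\beta_1d_1-d_2$ we therefore obtain

$$g_2^Tg_j=0\quad(3\le j\le L+2),\qquad g_2^Tg_{L+3}=\beta_1\alpha_{L+2}d_1^TAd_{L+2}\ne0. \tag{9}$$

Let $\Delta$ be a rational function with real zeros and poles and with $\Delta(\infty)=1$. Its *counting function* $\phi(t)$ is the number of poles minus the number of zeros in $(-\infty,t)$, with multiplicities. Then

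$$\Delta(z)=\exp\int\frac{\phi(t)}{t-z}\,dt. \tag{10}$$

Expansion at infinity shows that $\Delta-1$ has exact order $z^{-j-1}$ if and only if $\int t^j\phi\,dt$ is the first nonzero moment of $\phi$.

We call a nonzero step function $\phi$ a *profile* for $A$ if:

- it has values in $\{-1,0,1\}$ and compact support in $(0,\infty)$;
- each upward jump is at an eigenvalue of $A$, and its size is at most the multiplicity of that eigenvalue;
- $\int t^{-1}\phi\,dt=\int\phi\,dt=0$.

The *order* of a profile is the least $j\ge1$ with $\int t^j\phi\,dt\ne0$.

To attach a profile to a run, let $R=(A-zI)^{-1}$ and define

$$U_k=g_k^TRg_k,\qquad V_k=z\,g_k^TRd_k-\gamma_k/2,\qquad W_k=d_k^TARd_k,$$

$$M_k=\begin{pmatrix}zU_k&V_k\\V_k&W_k\end{pmatrix},\qquad S_k=\begin{pmatrix}1&0\\-1&\beta_k\end{pmatrix}\begin{pmatrix}1&\alpha_kz\\0&1\end{pmatrix},\qquad\Delta_k=-\frac{4\det M_k}{\gamma_k^2}.$$

Because $AR=I+zR$, relation (7) gives

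$$V_k=g_k^TARd_k+\gamma_k/2. \tag{11}$$

**Lemma 2.1.** *Suppose that $g_k\ne0$ and that (7) holds at the index $k$. Then $M_{k+1}=S_kM_kS_k^T$. If $g_{k+1}\ne0$ then $\Delta_{k+1}=\Delta_k$, and if $g_{k+1}=0$ then $\Delta_k\equiv1$.*

*Proof.* Put $V'=V_k+\alpha_kzW_k$. From $g_{k+1}=g_k+\alpha_kAd_k$, $g_{k+1}^Td_k=0$ and (11),

$$U_{k+1}=U_k+2\alpha_kV_k+\alpha_k^2zW_k,\qquad V'+\gamma_k/2=g_{k+1}^TARd_k=z\,g_{k+1}^TRd_k.$$

The formula for $d_{k+1}$ and (8) then give

$$V_{k+1}=-zU_{k+1}+\beta_kV',\qquad W_{k+1}=zU_{k+1}-2\beta_kV'+\beta_k^2W_k.$$

This proves the matrix identity. If $g_{k+1}\ne0$, then $\Delta_{k+1}=\Delta_k$ because $\det S_k=\gamma_{k+1}/\gamma_k$. If $g_{k+1}=0$, then $-\det M_k=V'^2-zU_{k+1}W_k=\gamma_k^2/4$. ∎

In the next three lemmas the run is infinite, its depth is $L$, and $\Delta$ is the common value of $\Delta_k$ for $k\ge2$.

**Lemma 2.2.** *We have $\Delta(0)=\Delta(\infty)=1$, and all zeros and poles of $\Delta$ are positive. Its counting function $\phi$ satisfies the first two conditions for a profile.*

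*Proof.* The two values follow from $V_2(0)=-\gamma_2/2$ and $V_2(\infty)=\gamma_2/2$. For $z\notin[0,\infty)$ write $z=\zeta^2$ with $\operatorname{Im}\zeta>0$, and put

$$B=\begin{pmatrix}0&A^{1/2}\\A^{1/2}&0\end{pmatrix},\qquad Z=\begin{pmatrix}g_2&0\\0&A^{1/2}d_2\end{pmatrix}.$$

By (11),

$$\begin{pmatrix}\zeta U_2&V_2\\V_2&\zeta W_2\end{pmatrix}=Z^T(B-\zeta I)^{-1}Z+\frac{\gamma_2}2\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

This matrix has positive definite imaginary part. Both of its eigenvalues lie in the open upper half-plane, so its determinant is not in $[0,\infty)$. Thus $\Delta(z)\notin(-\infty,0]$, and the zeros and poles of $\Delta$ are positive.

It follows also that, in the upper half-plane, the integral in (10) is the principal logarithm of $\Delta$. Its imaginary part has boundary values $\pi\phi$, so $|\phi|\le1$.

The upward jumps of $\phi$ are the poles of $\Delta$, and these are eigenvalues. If $\Pi$ is the spectral projector at $\lambda$, the coefficient of $(\lambda-z)^{-2}$ in $\Delta$ is

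$$4\lambda^2\left[(g_2^T\Pi d_2)^2-\|\Pi g_2\|^2\|\Pi d_2\|^2\right]/\gamma_2^2.$$

It vanishes when $\lambda$ is simple, so a jump of size two requires a multiple eigenvalue. ∎

Let $E$ be the support of $\phi$. Off $E$, let $s=\sqrt\Delta$ be the branch given by halving the exponent in (10), so that $s(0)=s(\infty)=1$. Define $v_k^\pm=(X_k^\pm,Y_k^\pm)^T$ by

$$v_2^\pm=(V_2\mp\gamma_2s/2,\ W_2)^T,\qquad v_{k+1}^\pm=S_kv_k^\pm.$$

The symmetric part of $v_k^+(v_k^-)^T$ equals $W_2M_k$ for $k=2$, and hence for all $k\ge2$ by Lemma 2.1. In particular,

$$X_k^+X_k^-=zW_2U_k,\qquad Y_k^+Y_k^-=W_2W_k. \tag{12}$$

At infinity, $U_k$ and $W_k$ have exact order $z^{-1}$, and $X_2^-\to\gamma_2$. So $X_2^+$ and $Y_2^+$ have exact order $z^{-1}$. The recurrence and (12) now give, for each fixed $k$, the exact orders

$$X_k^+,\,Y_k^+\asymp z^{k-3},\qquad X_k^-\asymp z^{2-k},\qquad Y_k^-\asymp z^{1-k}. \tag{13}$$

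**Lemma 2.3.** *The function $\phi$ is a profile of order $L$.*

*Proof.* The vectors $y_k=(g_2^TRg_k,\ z^{-1}g_2^TARd_k)^T$ satisfy

$$y_{k+1}=S_ky_k-(0,\ g_2^Tg_{k+1}/z)^T.$$

Hence $J_k=\det(y_k,v_k^-)/\gamma_k$ satisfies

$$J_{k+1}=J_k+\frac{g_2^Tg_{k+1}}{z\gamma_{k+1}}X_{k+1}^-.$$

By (13), $J_k=O(z^{-k})$. By (9) and (13), $J_{L+3}-J_2$ has exact order $z^{-L-2}$, and therefore so does $J_2$. On the other hand, (11) and (12) give

$$z\gamma_2J_2=X_2^-\left(X_2^+-V_2+\gamma_2/2\right)=\gamma_2X_2^-(1-s)/2.$$

Thus $\Delta-1$ has exact order $z^{-L-1}$. Together with $\Delta(0)=1$ and (10), this gives all the required statements about moments. ∎

Let $G_E$ denote the Green function of the complement of $E$ with pole at infinity.

**Lemma 2.4.** *The convergence factor of the run is $\exp(-G_E(0))$.*

*Proof.* Let $\chi$ be the characteristic polynomial of $A$. Each component of $\chi v_k^\pm$ has the form $P\pm Q\chi s$ with real polynomials $P,Q$. The polynomial $(\chi s)^2$ is nonpositive on $E$, so the boundary values of $\chi v_k^+$ and $\chi v_k^-$ are complex conjugates.

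Since $\chi R$ is a matrix polynomial, (8) and (12) show that these boundary values are bounded by $C\|g_k\|$, with $C$ independent of $k$. If a component $F$ is $O(z^j)$ at infinity, the maximum principle for $\log|F|-jG_E$ gives

$$|F(0)|\le C\|g_k\|\exp(jG_E(0)).$$

At $z=0$ the recurrence gives $X_k^+=-\gamma_2$, $X_k^-=0$ and $Y_k^-=\|d_2\|^2\gamma_k/\gamma_2$. Take $F=\chi X_k^+$ with $j=n+k-3$, and then $F=\chi Y_k^-$ with $j=n+1-k$. The two inequalities bound $\|g_k\|\exp(kG_E(0))$ below and above by positive constants. ∎

We also need the converse of Lemma 2.3.

**Lemma 2.5.** *Every profile for $A$ is the profile of an infinite run on $A$.*

*Proof.* Factor the function (10) as $\Delta_+\Delta_-$, using the positive and the negative part of $\phi$. A maximal interval $(u,v)$ on which $\phi=1$ contributes $(v-z)/(u-z)$ to $\Delta_+$. One on which $\phi=-1$ contributes the reciprocal to $\Delta_-$.

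In each factor the zeros and poles interlace, so its residues have one sign. All poles are eigenvalues, and a pole common to both factors is a multiple eigenvalue. Partial fractions therefore give vectors $p,q$ in mutually orthogonal invariant subspaces of $A$ such that

$$\Delta_+=1+F,\qquad\Delta_-=1-H,\qquad F=p^TRp,\qquad H=q^TRq.$$

The condition $\int\phi\,dt=0$ says that $\|p\|^2$ and $\|q\|^2$ have a common value $\ell>0$. Put $\xi_1=\ell/F(0)$ and $\xi_2=\ell/H(0)$. The condition $\Delta_+(0)\Delta_-(0)=1$ says that $\xi_2-\xi_1=\ell$. Start the method with

$$g_1=p+q,\qquad d_1=-A^{-1}(\xi_1p+\xi_2q).$$

Then $-g_1^Td_1=2\ell=\gamma_1$ and $d_1^TAd_1=(\xi_1+\xi_2)\ell=-d_1^TAg_1$, so (7) holds at $k=1$. Moreover,

$$U_1=F+H,\qquad V_1=\ell-\xi_1F-\xi_2H,\qquad zW_1=\xi_1^2F+\xi_2^2H-(\xi_1+\xi_2)\ell.$$

Expanding, we find $V_1^2-zU_1W_1=\ell^2(1+F)(1-H)$. Thus $\Delta_1=\Delta_+\Delta_-\not\equiv1$. By Lemma 2.1 the run is infinite and has the given profile. ∎

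## 3 DEPTH ANALYSIS

By Lemmas 2.3 and 2.5, the possible depths are the orders of the profiles. Let $n_1$ be the number of simple eigenvalues of $A$ and $n_2$ the number of distinct multiple eigenvalues. The multiple eigenvalues cut the real line into intervals. Let $\nu$ be the number of bounded intervals among these that contain an odd number of simple eigenvalues.

**Theorem 3.1.** *There is an infinite run of depth $L$ on $A$ if and only if*

$$1\le L\le n_1+2n_2-\nu-2. \tag{14}$$

*Proof.* Let $\phi$ be a profile of order $L$. Since $\phi(t)/t$ is orthogonal to all polynomials of degree at most $L$, it changes sign at least $L+1$ times.

Call a maximal interval on which $\phi$ is a nonzero constant a *lobe*. A positive lobe begins with an upward jump and a negative lobe ends with one. Assign each lobe to the eigenvalue at that jump. A simple eigenvalue receives at most one lobe. A multiple eigenvalue receives at most one negative lobe, followed by at most one positive lobe.

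Pass through the distinct eigenvalues in increasing order. Write $-+$ for a multiple eigenvalue. For a simple one, write the sign of its lobe, or $+$ if it has none. The resulting word has $n_1+2n_2$ letters, and the signs of the lobes form a subsequence of it.

In each of the $\nu$ odd intervals, the $+$ at the left end and the $-$ at the right end are an even number of places apart. That part of the word must contain two equal adjacent letters. Hence there are at most $n_1+2n_2-1-\nu$ sign changes, which proves (14).

Conversely, assume (14). Discard one simple eigenvalue from each odd interval. List the remaining eigenvalues in increasing order, writing each multiple one twice. Let $\omega$ be the monic polynomial whose zeros are the first $L+2$ entries. Between any two double zeros of $\omega$ there is an even number of simple zeros, so $\omega$ has the same sign near all its double zeros. Choose a small $\epsilon$ of that sign, or of either sign if there are no double zeros, and put

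$$\Delta(z)=1-\epsilon z/\omega(z).$$

The polynomial $\omega(z)-\epsilon z$ has one real zero near each simple zero of $\omega$, and one close to each double zero on either side. So the counting function of $\Delta$ has values in $\{-1,0,1\}$, and its upward jumps are the zeros of $\omega$. Since $\Delta(0)=1$ and $\Delta-1\sim-\epsilon z^{-L-1}$, it is a profile of order $L$. ∎

With simple eigenvalues, the depths are therefore $1,\dots,n-2$. The matrix $\operatorname{diag}(1,1,2,2,3)$ has infinite runs of depth three. On $\operatorname{diag}(1,1,2,3,3)$, every run whose first four directions are mutually conjugate terminates.

## 4 RATE ANALYSIS

Scaling $A$ does not affect depths or convergence factors. In the lemmas and proofs of this section we set

$$\lambda_1=1,\qquad a=\lambda_n,\qquad b=\lambda_{n-1},\qquad m=L+1.$$

By (4), $N$ is homogeneous of degree one and increasing in each variable, and $N(a,a)=a$. For $a<b$ it is the mean of $t$ on $(a,b)$ with weight $[t(t-a)(b-t)]^{-1/2}$. The logarithmic growth of the complete elliptic integral of the first kind gives, with absolute constants,

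$$N(a,b)\asymp\frac b{1+\log(b/a)}. \tag{15}$$

We recall the formula for the Green function of a union of intervals [11, Section 14]. Let $E$ be $[e_0,e_1]$ with finitely many gaps $(u_j,v_j)$ removed. There are points $z_j\in(u_j,v_j)$ such that

$$\Theta(t)=\frac1{\sqrt{|(e_0-t)(e_1-t)|}}\prod_j\frac{z_j-t}{\sqrt{|(u_j-t)(v_j-t)|}}$$

satisfies

$$\int_{u_j}^{v_j}\Theta\,dt=0\quad\text{for all }j,\qquad G_E(0)=\int_0^{e_0}\Theta\,dt. \tag{16}$$

Without gaps, $G_E(0)=2\operatorname{artanh}\sqrt{e_0/e_1}$. Enlarging $E$ decreases $G_E$.

**Lemma 4.1.** *If $E=[e_0,a]\cup[a',e_1]$ with $0<e_0<a\le a'<e_1$, then*

$$G_E(0)\ge2N(a,a')\sqrt{\frac{e_0}{aa'e_1}}.$$

*Proof.* The case $a=a'$ is immediate, so let $a<a'$. The function $G_E-G_{[e_0,e_1]}$ is bounded and harmonic off $[e_0,e_1]$. Integrating its boundary values against harmonic measure at $0$ gives

$$G_E(0)=2\operatorname{artanh}\sqrt{\frac{e_0}{e_1}}+\frac{\sqrt{e_0e_1}}\pi\int_a^{a'}\frac{G_E(t)\,dt}{t\sqrt{(t-e_0)(e_1-t)}}.$$

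As $G_E(t)$ increases with $e_0$, this shows that $G_E(0)/\sqrt{e_0}$ increases with $e_0$. By (16), its limit as $e_0\to0$ is $2z_*/\sqrt{aa'e_1}$, where $z_*$ is the mean of $t$ on $(a,a')$ with weight $[t(t-a)(a'-t)(e_1-t)]^{-1/2}$. The factor $(e_1-t)^{-1/2}$ is increasing, so $z_*\ge N(a,a')$. ∎

We compare profiles with the following function. For $r>0$ put $t_j=r\sin^2(j\pi/2m)$, so that $t_L=rc_L^2$ and $t_m=r$. Let $\psi_r=(-1)^j$ on $(t_j,t_{j+1})$ for $0\le j\le L$, and let $\psi_r=0$ elsewhere. With $T_m$ the Chebyshev polynomial, $\psi_r$ is the counting function of

$$\frac{T_m(1-2z/r)+1}{T_m(1-2z/r)-1}.$$

This quotient is $1+O(z^{-m})$ at infinity and is asymptotic to $-r/(m^2z)$ at zero. Hence (10) gives

$$\int t^j\psi_r\,dt=0\quad(0\le j<L),\qquad\int_\tau^r\frac{\psi_r}t\,dt=\log\frac r{m^2\tau}\quad(0<\tau<t_1). \tag{17}$$

**Lemma 4.2.** *The support $E$ of a profile of order at least $L$ satisfies $\max E<c_L^{-2}$.*

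*Proof.* Let $r=\max E$ and suppose that $t_L=rc_L^2\ge1$. There are no upward jumps beyond $1$, so $\phi=1$ on $(1,r)$. The difference $(-1)^L\psi_r-\phi$ therefore vanishes beyond $t_L$, and it has weakly alternating signs on the $L$ preceding intervals. Its product with $\prod_{j=1}^{L-1}(t-t_j)$ has one sign and has integral zero. Thus $\phi=(-1)^L\psi_r$, which is impossible because $\phi$ vanishes near zero. ∎

Now we can bound the convergence factor on an arbitrary matrix.

**Theorem 4.3.** *Let $L\ge1$. Every infinite run of depth at least $L$ satisfies*

$$\log\frac1\rho\ge2\min\left\{\frac{c_L}{\sqrt\kappa},\ \mu_L\frac{N(\lambda_n,\lambda_{n-1})}{\lambda_1}\exp\left(-(L+1)^2\frac{\lambda_{n-1}}{\lambda_1}\right)\right\}. \tag{18}$$

*Proof.* Let $\phi$ be the profile and $E$ its support. Put $e_0=\min E$ and $e_1=\max(1,\max E)$. If $e_0\ge a$, then $E\subset[a,c_L^{-2}]$, and Lemma 2.4 gives $\log(1/\rho)\ge2c_L\sqrt a$.

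Assume that $e_0<a$. There are no upward jumps below $a$, so $\phi=-1$ on $(e_0,a)$. If $a<b$, then $a$ is simple, so $\phi$ rises at most to zero at $a$ and does not rise again before $b$. Hence there is $a'\in[a,b]$ such that, on $(0,b)$, the profile equals $-1$ on $(e_0,a)\cup(a',b)$ and vanishes elsewhere. This also holds when $a=b$. Since $\int\phi\,dt=0$, we have $e_1>b$.

Let $r=m/\mu_L$, which is $1$ for odd $L$ and $c_L^{-2}$ for even $L$. Put

$$h(t)=\frac{T_m'(1-2t/r)}{m^2t}.$$

This is $1/t$ plus a polynomial of degree $L-1$, so $\int\phi h\,dt=0$. On $(0,r)$ the sign of $h$ is $\psi_r$. The bound $|T_m''|\le m^2(m^2-1)/3$ on $[-1,1]$ shows that $h(t)\ge1/t-m^2$ on $(0,r)$. Consequently

$$\int_0^b\phi h\,dt\le-\log\frac{ab}{e_0a'}+m^2b. \tag{19}$$

By (17), $\int_\tau^r|h|\,dt=\log(r/(m^2\tau))+O(\tau)$. Subtracting $\int_\tau^b|h|\,dt\ge\log(b/\tau)-m^2b$ and letting $\tau\to0$, we get

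$$\int_b^r\phi h\,dt\le\log\frac r{m^2b}+m^2b. \tag{20}$$

For even $L$, Lemma 4.2 gives $e_1<r$, and $\phi$ vanishes beyond $r$. For odd $L$ we have $r=1$, and on $(1,e_1)$ we have $\phi=1$ and $h\le-1/t$. In both cases

$$\int_r^\infty\phi h\,dt\le\log\frac r{e_1}. \tag{21}$$

The left sides of (19)–(21) sum to zero, so

$$\frac{e_0}{e_1}\ge\frac{ab^2\mu_L^2}{a'}\exp(-2m^2b).$$

Since $E\subset[e_0,a]\cup[a',e_1]$, Lemmas 2.4 and 4.1 yield

$$\log\frac1\rho\ge2\mu_L\frac b{a'}N(a,a')\exp(-m^2b).$$

Finally, $(b/a')N(a,a')=N(ab/a',b)\ge N(a,b)$. ∎

The next lemma produces slow runs corresponding to both terms of (18).

**Lemma 4.4.** *Fix $L\ge1$. As $\eta\to0$, there are infinite runs on $A$, of depth at least $L$, with*

$$\log(1/\rho)\sim2\mu_LN(a,b), \tag{22}$$

*and others with*

$$\log(1/\rho)\sim2c_L\sqrt a. \tag{23}$$

*For $L=1$, the first assertion needs only $b\to0$ in place of $\eta\to0$.*

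*Proof.* We perturb $\sigma\psi_r$ into a profile, in three cases.

- Case I, for (22): $\sigma=1$ and $r=m/\mu_L$.
- Case II, for (23) with $L$ odd: $\sigma=-1$ and $r=c_L^{-2}$.
- Case III, for (23) with $L$ even: $\sigma=1$ and $r=c_L^{-2}$.

In each case the last upward jump of $\sigma\psi_r$ is at $1$. For small $\delta>0$, let $\psi$ be the counting function of

$$\frac{\sigma T_m(1-2z/r)+1-\delta}{\sigma T_m(1-2z/r)-1}.$$

It is obtained from $\sigma\psi_r$ by setting it to zero near its downward jumps. It has $m$ downward jumps, all of size one, and it is orthogonal to polynomials of degree less than $L$. In Case II, apply the affine change of variable that fixes $1$ and moves the first jump to $0$. This preserves the orthogonality. In all cases $\psi=\sigma$ just to the right of $0$, and there are at least $L$ downward unit jumps at positive points.

We let $\eta\to0$ first and $\delta\to0$ afterwards, and asymptotic notation refers to this double limit. A diagonal choice of $\delta$ then gives the lemma. Note that $a\le\eta$ and $b\le2\eta$.

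Replace each upward jump of size two by unit jumps at consecutive eigenvalues $\lambda_{i+1}\le\lambda_i$ that enclose it. The only other possible upward jump at a positive point is a unit jump at $\lambda_1=1$, which we keep.

Next redefine the function on $(0,\tau)$ by the following table, setting it to zero on the unlisted parts of $(0,\tau)$. Here $y$ is a parameter, and $u\le v$ are consecutive eigenvalues that enclose $\eta^{1/3}$.

| Case | $\tau$ | Nonzero values on $(0,\tau)$ | Range of $y$ |
|---|---|---|---|
| I | $b$ | $-1$ on $(y,a)$ | $[0,a]$ |
| II | $y$ | $1$ on $(a,y)$ | $[a,\eta^{1/3}]$ |
| III | $v$ | $1$ on $(a,y)$, $-1$ on $(y,u)$ | $[a,u]$ |

These changes alter the moments of degrees $0,\dots,L-1$ by amounts that tend to zero with $\eta$, uniformly in $y$. The Jacobian of these moments with respect to the positions of $L$ downward unit jumps of $\psi$ is a nonsingular Vandermonde matrix. By the inverse function theorem, small displacements of those jumps, continuous in $y$, make the moments zero again. Call the result $\phi$.

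By (17),

$$\int_\tau^\infty\frac\phi t\,dt=\sigma\log\frac\Gamma\tau,\qquad\Gamma=\frac r{m^2}+o(1),$$

where $\Gamma$ is continuous in $y$ and the estimate is uniform in $y$. The remaining condition $\int t^{-1}\phi\,dt=0$ reads, in the three cases,

$$y\Gamma=ab,\qquad y^2=a\Gamma,\qquad y^2\Gamma=auv.$$

In each equation the left side is the smaller one at the lower end of the range of $y$, and the larger one at the upper end. So there is an interior solution. For this $y$, the function $\phi$ is a profile of order at least $L$, and Lemma 2.5 supplies a run.

It remains to evaluate (16). We have $e_1\to r$, and the number of gaps is bounded in terms of $L$. Apart from $(a,b)$ in Case I, every gap satisfies $v_j/u_j\to1$ and $b/u_j\to0$. Its factor in $\Theta$ is therefore $1+o(1)$ uniformly on $[0,b]$. In Cases II and III we have $e_0=a$, so $G_E(0)\sim2\sqrt{a/r}$, which is (23).

In Case I we have $e_0=y\sim abm^2/r=o(a)$. If $a<b$, the point $z_1$ in the gap $(a,b)$ is a weighted mean of $t$ by (16). Up to a constant, the weight is $(1+o(1))[t(t-a)(b-t)]^{-1/2}$ uniformly on the gap, so $z_1\sim N(a,b)$. Hence

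$$G_E(0)\sim2\sqrt{\frac yr}\,\frac{N(a,b)}{\sqrt{ab}}\sim\frac{2m}rN(a,b).$$

The same formula holds when $a=b$ and this gap is absent. This proves (22).

For $L=1$, the function $\psi$ of Case I has no upward jump of size two. The construction then uses only the eigenvalues $a,b,1$ and the assumption $b\to0$. ∎

**Theorem 4.5.** *For every fixed $L\ge1$, relation (5) holds as $\eta\to0$, uniformly in $n$ and $A$.*

*Proof.* The exponential in (18) tends to one, because $b\le2\eta$. Theorem 4.3 and Lemma 4.4 show that $\log(1/\rho_L(A))$ is asymptotic to the right side of (5). This quantity tends to zero, so it is also asymptotic to $1-\rho_L(A)$. ∎

For the worst case over all starts, we obtain two statements that need no assumption on the rest of the spectrum.

**Corollary 4.6.** *Consider any sequence of symmetric positive definite matrices of orders $n\ge3$ with $\kappa\to\infty$.*

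*(i) If $8N(\lambda_n,\lambda_{n-1})^2\le\lambda_1\lambda_n$ along the sequence, then*

$$1-\rho_1(A)\sim4N(\lambda_n,\lambda_{n-1})/\lambda_1.$$

*(ii) We have*

$$\liminf\sqrt\kappa\,(1-\rho_1(A))>0\quad\Longleftrightarrow\quad\liminf\frac{\lambda_{n-1}/\lambda_n}{\sqrt\kappa\log\kappa}>0.$$

*Proof.* Under the assumption of (i), estimate (15) gives $b=O(\sqrt a\log\kappa)\to0$. Also $2\mu_1N(a,b)=4N(a,b)\le\sqrt{2a}=2c_1\sqrt a$. So (i) follows from (18) and the last assertion of Lemma 4.4.

For (ii), suppose first that $N(a,b)/\sqrt a$ is bounded away from zero. Then (18) with $L=1$ gives the left-hand condition, since $\exp(-4b)\ge\exp(-4)$. If instead $N(a,b)/\sqrt a\to0$ on a subsequence, then (i) shows that the left-hand condition fails.

It remains to prove that $N(a,b)=\Omega(\sqrt a)$ if and only if $b=\Omega(\sqrt a\log\kappa)$. The second relation implies the first by (15), because $b/a\le\kappa$. The first implies $b\ge N(a,b)=\Omega(\sqrt a)$, so that $\log(b/a)\ge\frac12\log\kappa-O(1)$. Then (15) gives the second. ∎

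As an example, take $A=\operatorname{tridiag}(-1,2,-1)$ with $n\to\infty$. Here $\eta\to0$ and $\lambda_{n-1}/\lambda_n\to4$, while $N(1,4)=2.246\ldots$. Theorem 4.5 shows that $\kappa(1-\rho_L(A))$ tends to about $8.99$ for $L=1$ and $10.11$ for $L=2$. The corresponding constant for steepest descent is $2$.

Theorems 3.1 and 4.3 hold for all matrices and depths, but the sharpness of (18) has been proved only asymptotically and for fixed $L$. We have not determined $\rho_L(A)$ when $L$ grows with $\kappa$, or for spectra with large gaps outside the case covered by Corollary 4.6(i).
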